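# A Short Proof of the Consistency of Partitioning Classifiers for Approximate Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyvönen, Jääsaari, and Roos showed that a partitioning classifier is consistent for approximate nearest neighbor (ANN) search if the partition element of the query point shrinks in probability, and that chronological $k$-d trees have this property. We give short, self-contained proofs of both results. The first follows from the triangle inequality, applied to the gap between the $k$th and the $(k+1)$th nearest neighbor distances. The second follows by counting the root-to-leaf paths available to the query point once it has been pooled with the training set. This count replaces the uniform convergence and concentration arguments of earlier proofs. We also make explicit a necessary proviso on empty partition elements.

## 1 Introduction

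A partition-based index for approximate nearest neighbor (ANN) search answers a query by locating it in a partition and returning a set of candidate neighbors. Hyvönen et al. (2022) view such an index as a multilabel classifier. Their main theorem says that the classifier is consistent if the diameter of the query's partition element tends to zero in probability. Most of their technical work goes into verifying this condition for the chronological $k$-d tree (Bentley, 1975).

In this article, we simplify both parts. For the sufficient condition, a single number attached to the query replaces an analysis of the slabs around all bisecting hyperplanes. For the $k$-d tree, we remove the hardest step of the earlier proofs, which is to show that all leaves simultaneously have about the right probability mass. Our only probabilistic tool there is that the query is equally likely to be any point of the pooled sample.

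We first fix the notation (Sec. 2), define the classifier (Sec. 3), and describe the earlier proofs (Sec. 4). We then prove the sufficient condition (Sec. 5.1) and verify it for the $k$-d tree (Sec. 5.2 and Appendix A). Theorems are numbered as in Hyvönen et al. (2022). None of our proofs relies on a cited result.

## 2 Background and notation

### 2.1 Approximate nearest neighbor search

Fix a corpus of distinct points $c_1,\dots,c_m\in\mathbb R^d$ and an integer $1\le k\le m$. For $x\in\mathbb R^d$, write the Euclidean distances $\|x-c_j\|$ in increasing order as
$$\rho_1(x)\le\dots\le\rho_m(x),$$
and put $\rho_{m+1}(x):=\infty$. Let $\mathrm{NN}_k(x)$ be the set of indices of the $k$ closest corpus points, with ties broken at random.

### 2.2 Multilabel classification

The query $X$ and the training points $X_1,\dots,X_n$ are i.i.d. with distribution $\mu$. We call $\mu$ *continuous* if it has a Lebesgue density. The labels $Y,Y_1,\dots,Y_n\in\{0,1\}^m$ are the indicator vectors of $\mathrm{NN}_k(X),\mathrm{NN}_k(X_1),\dots,\mathrm{NN}_k(X_n)$.

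A classifier $g^{(n)}:\mathbb R^d\to\{0,1\}^m$ is learned from $D_n:=\{(X_i,Y_i)\}_{i=1}^n$. It is *consistent* if its expected 0-1 risk
$$E_{D_n}\mathcal R(g^{(n)})=P\{g^{(n)}(X)\ne Y\}$$
tends to zero as $n\to\infty$.

## 3 Partitioning classifiers

Let $\{R_1,\dots,R_L\}$ be a partition of $\mathbb R^d$ that may depend on $D_n$, including the labels. We write $R_{q(x)}$ for the element containing $x$, and $N_{q(x)}$ for the number of training points in that element.

**Natural classifier.** For a threshold $\tau\in[0,1)$, the *natural classifier* is given by
$$g_j^{(n)}(x):=\mathbf 1\{\hat\eta_j(x)>\tau\},\qquad \hat\eta_j(x):=\frac1{N_{q(x)}}\sum_{i:\,X_i\in R_{q(x)}}Y_{ij}.\tag{1}$$

**Empty partition elements.** Formula (1) defines the classifier only where $N_{q(x)}\ge1$, and the proof of Hyvönen et al. (2022) tacitly assumes that this holds at the query.

The proviso cannot be removed by assigning a fixed default output to empty elements. To see this, let $\mu$ be uniform on $[0,1]$, let the corpus be $\{0,1\}$, take $k=1$, and cut $[0,1]$ into $n^2$ equal intervals. Their diameters tend to zero, but $P\{N_{q(X)}\ge1\}\le1/n$. Any fixed default therefore has risk at least $1/2-1/n$. For this reason we keep the event $\{N_{q(X)}\ge 1\}$ visible in Theorem 2.

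## 4 Related work

The closest work is that of Hyvönen et al. (2022). They prove the sufficient condition by taking a union bound over pairs of corpus points and bounding the probability that the query's element crosses each bisector, using shrinking slabs around it. Our proof has the same geometric basis, namely that the label is locally constant almost everywhere. We express it through the fact that a query keeps its $k$ nearest neighbors while it moves by less than half the gap to the next one. This fact is known from the literature on moving queries (Song and Roussopoulos, 2001).

For the $k$-d tree, the earlier proofs known to us have two stages: they track the side lengths of the leaves, and they control the probability masses of all leaves at once.

- Hyvönen et al. (2022) divide the leaves into three classes relative to a large cube, prove two combinatorial lemmas, and bound four error terms. They control the masses by the Vapnik–Chervonenkis inequality for rectangles.
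- The median tree analysis of Devroye et al. (1996, Theorem 20.2), also followed by Yan and Xu (2019), shows that with high probability every split nearly halves the mass of its node.
- Bazzani and Dasgupta (2026, Theorem 8) combine a recursion for mass-weighted side lengths with concentration of the sample medians. For continuous distributions on $[0,1]^d$ and leaf sizes $n_0\ge c\log n$, they bound the expected $L^1$ diameter by $6d(n_0/n)^{1/d}$.

Our argument replaces both stages by one count, which draws on two classical ideas. The first is that an axis-orthogonal hyperplane meets only one child of each split parallel to it. This underlies range searching in $k$-d trees (Bentley, 1975; Lee and Wong, 1977) and Lemma 1 of Hyvönen et al. (2022). The second is the symmetry between the test point and the training points, familiar from statistically equivalent blocks (Tukey, 1947) and leave-one-out bounds (Haussler et al., 1994). We have not seen elsewhere the pivot argument by which we combine them.

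## 5 Consistency of partitioning classifiers for ANN search

We treat general partitions first and then specialize to the $k$-d tree.

### 5.1 Sufficient condition for consistency

For comparison, we recall the classical criterion for binary labels. We will not use it.

**Theorem 1** (Devroye et al., 1996, Theorem 6.1). *If the partition depends only on $X_1,\dots,X_n$, and both $\operatorname{diam}(R_{q(X)})\to0$ and $N_{q(X)}\to\infty$ in probability, then the expected risk of the majority vote in $R_{q(X)}$ tends to the Bayes risk.*

In ANN search there is no label noise to average out, so one training point near the query is enough.

**Theorem 2** (Hyvönen et al., 2022). *Let $\mu$ be continuous and $\tau\in[0,1)$. If $\operatorname{diam}(R_{q(X)})\to0$ in probability, then*
$$P\{N_{q(X)}\ge1,\ g^{(n)}(X)\ne Y\}\to0.$$
*Thus the natural classifier is consistent whenever it is defined at $X$ almost surely, or merely with probability tending to one.*

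*Proof.* Let $\gamma(x):=\frac12\big(\rho_{k+1}(x)-\rho_k(x)\big)$. If $\gamma(x)=0$, then $x$ lies on one of the finitely many hyperplanes that bisect two corpus points. Hence $\gamma(X)>0$ almost surely.

Moving $x$ by less than $\gamma(x)$ changes each distance $\|x-c_j\|$ by less than $\gamma(x)$, and so leaves $\mathrm{NN}_k(x)$ unchanged. Therefore, if $\operatorname{diam}(R_{q(X)})<\gamma(X)$, every training point in $R_{q(X)}$ has label $Y$. If there is at least one such point, (1) returns $Y$. It follows that, for every $\epsilon>0$,
$$P\{N_{q(X)}\ge1,\ g^{(n)}(X)\ne Y\}\le P\{\operatorname{diam}(R_{q(X)})>\epsilon\}+P\{\gamma(X)\le\epsilon\}.$$
Let $n\to\infty$ and then $\epsilon\to0$. ∎

Euclidean geometry and the continuity of $\mu$ were used only to obtain $\gamma(X)>0$. The theorem therefore holds for any metric, provided that the $k$th and $(k+1)$th distances are almost surely different.

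### 5.2 Consistency of chronological k-d tree

Assume now only that each coordinate of $X$ has no atoms, as is the case when $\mu$ is continuous. Then, almost surely, no two of $X,X_1,\dots,X_n$ agree in any coordinate. Some assumption of this kind is needed, because for a point mass the query's leaf is unbounded.

The *chronological $k$-d tree* of height $\ell$ has root $\mathbb R^d$, and its successive levels split the coordinates $1,\dots,d,1,\dots,d,\dots$ in turn. Suppose that a node holds $N\ge2$ training points, with values $v_1<\dots<v_N$ in the split coordinate. The node is cut at a median $s$ satisfying
$$v_{\lceil N/2\rceil}\le s<v_{\lceil N/2\rceil+1}.\tag{2}$$
This covers both the lower median and the midpoint convention. The part of the node with coordinate at most $s$ is the left child, and the rest is the right child.

The children hold $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$ training points. Consequently, if $2^h\le n$, each node at depth $h$ holds $\lfloor n/2^h\rfloor$ or $\lceil n/2^h\rceil$ of them. We leave a node with a single training point unsplit, so that no leaf is empty. Lemma 1 and Theorem 3 hold however such nodes are treated.

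We need one auxiliary result. Here $x^{(u)}$ denotes the $u$th coordinate of $x$. The proofs of the lemma and of Theorem 3 are in Appendix A.

**Lemma 1.** *Let $r\ge 0$ be an integer with $rd\le\min(\ell,\log_2n)$. For every hyperplane of the form $H=\{x:x^{(u)}=t\}$,*
$$P\{R_{q(X)}\cap H\ne\emptyset\}\le3(r+1)\,2^{-r}.$$

The idea is that, given the unordered set $\{X,X_1,\dots,X_n\}$, the left and right turns of the query resemble fair coin tosses. Its leaf can meet $H$ only if $r$ of these tosses come out as predicted, with at most one exception. Applying the lemma to the hyperplanes of a finite grid gives the condition required by Theorem 2.

**Theorem 3** (Hyvönen et al., 2022). *If $\ell\to\infty$ as $n\to\infty$, then $\operatorname{diam}(R_{q(X)})\to0$ in probability.*

Since no leaf is empty, Theorems 2 and 3 show that the natural classifier of the chronological $k$-d tree is consistent for every continuous $\mu$, every $\tau\in[0,1)$, and every sequence of heights $\ell\to\infty$.

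## 6 Conclusion

The consistency results of Hyvönen et al. (2022) follow from the triangle inequality and a count of paths. No comparison between empirical and true leaf masses is needed, and unbounded leaves need no separate treatment.

The count also gives a finite-sample bound. If $\mu$ is supported on $[0,1]^d$, integrating Lemma 1 over $t\in[0,1]$ and summing over $u$ bounds the expected $L^1$ diameter of $R_{q(X)}\cap[0,1]^d$ by $3d(r+1)2^{-r}$. This holds even when each leaf has a single training point.

**Limitations.** For leaves of at least logarithmic size, the last bound is weaker than that of Bazzani and Dasgupta (2026) by a factor of order $r+1$. Our comparison with Hyvönen et al. refers to their conference text. The journal version (Hyvönen et al., 2024) also verifies the sufficient condition for random projection trees, which we do not treat.

**Future research directions.** Our count uses the fact that the split direction does not depend on which point of the pooled sample is the query. It would be interesting to adapt it to trees that learn their split directions, such as PCA trees.

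## A Proofs

### Proof of Lemma 1

Condition on the unordered set $S:=\{X,X_1,\dots,X_n\}$. Then $X$ is uniform on $S$, and the tree is built from $S\setminus\{X\}$. Follow $X$ through its first $h:=rd$ left or right turns.

*Each sequence of turns has probability at most $3\cdot2^{-h}$.* Call the points of $S$ in the current node its *pool*. The pool consists of $X$ and some number $N$ of training points. Sort it by the split coordinate, and call its $(\lceil N/2\rceil+1)$th point the *pivot*.

- After a left turn, the next pool consists of the lowest $\lceil N/2\rceil+1$ points, that is, the pivot and everything below it.
- After a right turn, it consists of the highest $\lfloor N/2\rfloor+1$ points, that is, the pivot and everything above it.

So $S$ and the turns taken so far determine the pool, whichever point of $S$ is the query. A given sequence of $h$ turns thus confines $X$ to a fixed set of at most $\lceil n/2^h\rceil+1\le3n/2^h$ of the $n+1$ points, which proves the claim.

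*At most $(r+1)2^{h-r}$ sequences can lead to a leaf that meets $H$.* Suppose that the leaf of $X$ meets $H$, so that every node on its path does. At each of the $r$ levels that split coordinate $u$, predict a left turn if the $u$th coordinate of the pivot exceeds $t$, and a right turn otherwise. Each prediction depends only on $S$ and the earlier turns.

At most one prediction fails. Indeed, after a failure, the next pool and all later pools lie on one side of $H$:

- After an unpredicted left turn, all their $u$th coordinates are at most $t$. By (2), every later cut in coordinate $u$ has $s<t$. Only its right child meets $H$, and a right turn is predicted.
- After an unpredicted right turn, all their $u$th coordinates exceed $t$. By (2), every later cut in coordinate $u$ has $s>t$. Only its left child meets $H$, and a left turn is predicted.

The sequence is therefore determined by the $h-r$ turns at the other levels and by which of the $r$ predictions fails, if any. This proves the second claim.

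Multiplying the two bounds gives $3(r+1)2^{-r}$, and averaging over $S$ completes the proof. ∎

### Proof of Theorem 3

Fix $\epsilon>0$ and an integer $M\ge1$, and consider the $d(2M+1)$ hyperplanes $\{x^{(u)}=i\epsilon\}$ with $1\le u\le d$ and integer $|i|\le M$. If $\|X\|_\infty\le M\epsilon$ and the leaf of $X$ meets none of them, then this leaf, being convex, lies in a cube of side $\epsilon$. Lemma 1 with $r:=\lfloor\min(\ell,\log_2n)/d\rfloor$ gives
$$P\{\operatorname{diam}(R_{q(X)})>\epsilon\sqrt d\}\le P\{\|X\|_\infty>M\epsilon\}+3d(2M+1)(r+1)2^{-r}.$$
Let $n\to\infty$, so that $r\to\infty$, and then let $M\to\infty$. ∎
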